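# A Short Proof of the $L_2$ Convergence of Mallows Weights for Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression sample is split among several machines, Mallows model averaging weights can be computed on each machine and then averaged. The main theorem of Zhang, Liu and Zou (2023) gives the rate at which these averaged weights converge in $L_2$ to the risk-minimizing weights, for nested linear models whose number and dimensions may diverge. We give a short, elementary proof of this theorem. The proof compares the Mallows criterion with its value at the largest model, which reduces the problem to the mean of one random variable in $[0,1]$. It yields a finite-sample bound, removes all explicit factors of the number of models from the rate, and does not require the optimal weight to be an interior point. It also covers an estimated error variance and leads quickly to the asymptotic optimality of the aggregated estimators.

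**Keywords:** distributed data, divide and conquer, Mallows criterion, model averaging, nested models, weight convergence.

## 1. Introduction

Data sets that are too large for one computer are often analyzed in pieces, and the local results are then averaged. For smooth empirical risk minimization, Zhang, Duchi and Wainwright (2013) showed that the average of $K$ local estimators, each based on $n$ observations, has mean squared error of order $(Kn)^{-1}+n^{-2}$. Model averaging addresses a different difficulty, namely uncertainty about which regressors to use. In the Mallows model averaging (MMA) method of Hansen (2007), least squares fits are combined with weights that minimize an estimate of the risk.

Zhang, Liu and Zou (2023), hereafter ZLZ, brought the two methods together. Their Theorem 1 bounds the mean squared distance between the averaged local MMA weights and the risk-minimizing weights, allowing the number and dimensions of the models to grow. Their proof, which is the only one we know, adapts the strategy of Zhang, Duchi and Wainwright (2013). It establishes strong convexity on two good events and bounds the second moments of the gradient and Hessian errors. That step needs Whittle's (1960) inequality and the variances of quadratic forms in random projection matrices. The proof then expands the first-order condition to control the bias, and finishes with an eigenvalue perturbation bound.

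Another line of work studies where MMA places its weight when the models are nested. Hansen (2014) decomposed the criterion along the orthogonal increments between successive models. Zhang and Liu (2019) and Zhang, Zou, Liang and Carroll (2020) showed that the weights of under-fitted models vanish in probability. Closest to this paper, Fang, Yuan and Tian (2023) showed that the largest model asymptotically receives weight one when every model is under-fitted. Xu and Zhang (2024) stated conditions in terms of the gap between the true model and the largest under-fitted one. We take two ideas from this literature: the weight concentrates on the larger models, and this can be seen by comparing values of the criterion. Our Lemma 1 is a version of that comparison.

This paper makes three contributions. First, we show that concentration on the largest model accounts for the whole of ZLZ's theorem. The new step is a first-moment inequality under a random design (Lemma 3), which applies to the estimated weight and the optimal weight alike. None of the steps of the original proof listed above is needed. Second, the argument gives a sharper bound under fewer assumptions. Third, the same inequality gives a brief proof of ZLZ's asymptotic optimality theorem.

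Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. Appendix A proves three lemmas, and Appendix B deduces the theorems.

## 2. Model Averaging with Distributed Data

### 2.1 Model averaging at one subject

We work in the setting of ZLZ. The data are $N=Kn$ independent copies of $(y,x)$, where $x=(x_1,x_2,\ldots)^T$ and
$$
y=\mu+e,\qquad \mu=\sum_{j\ge1}\theta_jx_j,\qquad \mathbf E(e\mid x)=0,\qquad \mathbf E(e^2\mid x)=\sigma^2,\qquad \mathbf E\mu^2<\infty .
$$
They are divided, independently of their values, into $K$ groups of size $n$, called subjects. At subject $k$, let $Y_k$, $\boldsymbol\mu_k$ and $e_{(k)}$ be the vectors of responses, conditional means and errors.

There are $S\ge2$ nested candidate models. Model $s$ uses $x_{[s]}=(x_1,\ldots,x_{p_s})^T$, where $0<p_1<\cdots<p_S$. The matrix $\Sigma_s=\mathbf E\,x_{[s]}x_{[s]}^T$ is invertible, and the $n\times p_s$ design matrix $X_{k,s}$ at subject $k$ has full column rank. Put
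$$
\hat\beta_{k,s}=(X_{k,s}^TX_{k,s})^{-1}X_{k,s}^TY_k,\qquad P_{k,s}=X_{k,s}(X_{k,s}^TX_{k,s})^{-1}X_{k,s}^T .
$$
For $w$ in the simplex $Q=\{w\in[0,1]^S:\sum_sw_s=1\}$, let $P_k(w)=\sum_sw_sP_{k,s}$. The Mallows criterion is
$$
C_k(w)=\frac1n\|Y_k-P_k(w)Y_k\|^2+\frac{2\sigma^2}{n}\sum_{s=1}^Sw_sp_s, \tag{1}
$$
where $\|\cdot\|$ is the Euclidean norm. Let $\hat W_k=(\hat w_{k,1},\ldots,\hat w_{k,S})^T$ be any minimizer of $C_k$ over $Q$, chosen measurably from the data at subject $k$. An unknown $\sigma^2$ may be replaced by
$$
\hat\sigma_k^2=\|Y_k-P_{k,S}Y_k\|^2/(n-p_S).
$$

### 2.2 Aggregation across subjects

The aggregated weight is $\overline w=K^{-1}\sum_k\hat W_k$. Let $\Pi_s^T$ pad a vector in $\mathbb R^{p_s}$ with zeros to length $p_S$. ZLZ's simple and doubly simple aggregated estimators are, respectively,
$$
\overline\beta=\frac1K\sum_{k=1}^K\sum_{s=1}^S\hat w_{k,s}\Pi_s^T\hat\beta_{k,s},\qquad
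\overline{\tilde\beta}=\frac1K\sum_{k=1}^K\sum_{s=1}^S\overline w_s\Pi_s^T\hat\beta_{k,s}. \tag{2}
$$

## 3. Theoretical Results

All limits are taken as $n\to\infty$. The numbers $K$, $S$ and $p_s$, and the distribution of the data, may depend on $n$. The risk is
$$
R_N(w)=\frac1n\mathbf E\|P_1(w)Y_1-\boldsymbol\mu_1\|^2,
$$
and $w^*$ is any minimizer of $R_N$ over $Q$. A subscript $0$ deletes the last coordinate of a weight vector, so $w_0=(w_1,\ldots,w_{S-1})^T$. We write $Q_0=\{w_0:w\in Q\}$.

### 3.1 Convergence of the aggregated weight

Let $\beta_{\star,s}=\Sigma_s^{-1}\mathbf E(x_{[s]}\mu)$ be the pseudo-true coefficient of model $s$. Then $f_s=x_{[s]}^T\beta_{\star,s}$ is the $L_2$ projection of $\mu$ on the span of the regressors of that model. Define
$$
R_N^*(w)=\mathbf E\Big(\sum_{s=1}^Sw_sf_s-\mu\Big)^2 .
$$
As a function of $w_0$, this is a quadratic with constant Hessian
$$
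H=2\big\{\mathbf E(f_s-f_S)(f_{s'}-f_S)\big\}_{1\le s,s'\le S-1}.
$$
Let $\overline\lambda_S=\lambda_{\min}(H)$. Finally, put $\delta_{k,s}=\boldsymbol\mu_k-X_{k,s}\beta_{\star,s}$ and
$$
\Sigma_{\infty|s}=\mathbf E(\delta_{k,s}\delta_{k,s}^T\mid X_{k,s}),\qquad
\Sigma'_{\infty|s}=\frac1n\mathbf E(\delta_{k,s}\delta_{k,s}^T\delta_{k,s}\delta_{k,s}^T\mid X_{k,s}).
$$
ZLZ assume the following four conditions.

**Condition 1.** $w_0^*$ is an interior point of $Q_0$.

**Condition 2.** There are constants $\eta\ge2$, $C_b$ and $\omega$ such that $\mathbf Ee^4\le\omega$ and, for every $s$,
$$
\mathbf E\Big|\sum_{j\le p_s}\theta_jx_j\Big|^{\eta+2}+\mathbf E|f_s|^{\eta+2}<C_b .
$$

**Condition 3.** There is a nonrandom $\sigma_n>0$, bounded away from zero, such that $\lambda_{\max}(\Sigma_{\infty|s})+\lambda_{\max}(\Sigma'_{\infty|s})\le\sigma_n^2$ almost surely for every $s$.

**Condition 4.** $S^2p_S\sigma_n^2/(n\overline\lambda_S^2)\to0$.

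**Remark 1.** We never use Condition 1. From Condition 2 we need only
$$
\sigma^2\le\sqrt\omega,\qquad \max_s\mathbf E(f_s-f_S)^4\le\kappa\triangleq16(1+C_b).
$$
The second bound holds because $\mathbf Ef_s^4\le1+C_b$ and $(a-b)^4\le8(a^4+b^4)$. The Hessian enters only through the gap between the two largest models,
$$
\Delta\triangleq\mathbf E(f_S-f_{S-1})^2 .
$$
Since $2\Delta$ is a diagonal entry of $H$ and $\Delta^2\le\kappa$,
$$
\overline\lambda_S/2\le\Delta\le\sqrt\kappa . \tag{3}
$$

Define
$$
v_n=\sigma^2+2\sigma_n,\qquad \varepsilon_n=\frac{30\,p_Sv_n}{n\Delta}+\frac{2\kappa}{n\Delta^2}.
$$

**Theorem 1.** *Assume Conditions 2 and 3, and let $n\Delta\ge48\sigma_n^2$. Then, for every $K\ge1$ and $k\le K$,*
$$
\mathbf E(1-\hat w_{k,S})\le\varepsilon_n,\qquad 1-w_S^*\le\varepsilon_n, \tag{4}
$$
*and*
$$
\mathbf E\|\overline w-w^*\|^2\le\frac{2\varepsilon_n}{K}+4\varepsilon_n^2 . \tag{5}
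$$
*If $n\ge2p_S$, the same bounds hold when $\hat\sigma_k^2$ replaces $\sigma^2$ in (1).*

**Proof.** Given in Appendix B. ∎

The following corollary contains Theorem 1 of ZLZ, which asserts (7) and (8) under Conditions 1–4.

**Corollary 1.** *Under Conditions 2–4, with either $\sigma^2$ or $\hat\sigma_k^2$ in (1),*
$$
\mathbf E\|\overline w_0-w_0^*\|^2\le\mathbf E\|\overline w-w^*\|^2
=O\!\left(\frac{p_S\sigma_n}{Kn\overline\lambda_S^2}\right)+O\!\left(\frac{p_S^2\sigma_n^2}{n^2\overline\lambda_S^4}\right) \tag{6}
$$
*uniformly in $K$. In particular,*
$$
\mathbf E\|\overline w_0-w_0^*\|^2=O\!\left(\frac{Sp_S(S+\sigma_n^2)}{Kn\overline\lambda_S^2}\right)+O\!\left(\frac{S^3p_S^2(S+\sigma_n^2)}{n^2\overline\lambda_S^4}\right), \tag{7}
$$
$$
\mathbf E\|\overline w-w^*\|^2=O\!\left(\frac{S^2p_S(S+\sigma_n^2)}{Kn\overline\lambda_S^2}\right)+O\!\left(\frac{S^4p_S^2(S+\sigma_n^2)}{n^2\overline\lambda_S^4}\right). \tag{8}
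$$

**Proof.** Given in Appendix B. ∎

**Remark 2.** Under Conditions 2–4 we have $\varepsilon_n\to0$. By (4), the estimated and optimal weights are close because both approach the vertex $(0,\ldots,0,1)^T$ of $Q$. Even when Condition 1 holds, a ball around $w_0^*$ that lies in $Q_0$ has radius at most $\varepsilon_n$. It therefore matters that our proof needs neither an interior ball of fixed radius nor a vanishing gradient at $\hat W_k$.

### 3.2 Asymptotic optimality

Let $\hat b$ be either estimator in (2). Its in-sample and out-of-sample mean squared errors are
$$
M_{\rm in}(\hat b)=\frac1N\sum_{k=1}^K\mathbf E\|X_{k,S}\hat b-\boldsymbol\mu_k\|^2,\qquad
M_{\rm out}(\hat b)=\mathbf E(x_{[S]}^T\hat b-\mu)^2,
$$
where $(x,\mu)$ is independent of the data. Put $\xi_n=\inf_{w\in Q}R_N^*(w)$ and $\rho_n=p_S\sigma_n^2/n$. The next condition is Condition 6 of ZLZ.

**Condition 5.** $\operatorname{tr}\{\mathbf E[(X_{k,s}^TX_{k,s})^{-1}]\Sigma_s\}=O(p_s/n)$ uniformly in $s$.

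**Theorem 2.** *Assume Conditions 2–5 and $(S\rho_n+\varepsilon_n)/\xi_n\to0$. For either estimator $\hat b$ in (2), each of*
$$
M_{\rm in}(\hat b),\qquad M_{\rm out}(\hat b),\qquad R_N^*(w^*),\qquad R_N(w^*)
$$
*equals $\xi_n\{1+o(1)\}$. Hence the ratio of any two of them tends to one.*

**Proof.** Given in Appendix B. ∎

**Remark 3.** Theorem 2 contains Theorem 6 of ZLZ. They assume $S^3p_S(S+\sigma_n^2)/(n\overline\lambda_S^2\xi_n)\to0$, which implies our rate condition by (3) and by (12) below.

## 4. Concluding Remarks

For nested models, the $L_2$ convergence of distributed Mallows weights follows from a bound on the mean weight given to the models other than the largest. This weight is nonnegative and at most one, so its mean controls both the variance term and the bias term of the average over subjects. For this reason no separate bias expansion is needed.

The argument depends on nesting, which ZLZ also assume, and it does not apply to non-nested families. We have not revisited the detailed estimation rates or the minimax results in their Theorems 3–5 and 7.

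## Appendix A. Lemmas and Proofs

In this appendix we fix a subject and drop the index $k$, writing $Y$, $\boldsymbol e$, $X_s$, $P_s$, $P(w)$, $\delta_s$ and $C$. Put
$$
u=(0,\ldots,0,1)^T,\qquad D=P_S-P_{S-1},\qquad A=\|DY\|^2 .
$$
Because the models are nested, $D$ is an orthogonal projection, $DP_S=D$, and $DP_s=0$ for $s<S$.

**Lemma 1.** *For $w\in Q$ and $t=1-w_S$,*
$$
n\{C(w)-C(u)\}\ge t^2A-2\sigma^2p_St . \tag{9}
$$
*This remains true if $\sigma^2$ is replaced by any nonnegative number in both (1) and (9).*

**Proof.** The vector $Y-P(w)Y$ is the orthogonal sum of $Y-P_SY$ and $\{P_S-P(w)\}Y$. Hence
$$
n\{C(w)-C(u)\}=\|\{P_S-P(w)\}Y\|^2-2\sigma^2\sum_{s<S}w_s(p_S-p_s).
$$
The last sum is at most $p_St$. The squared norm is at least $t^2A$, because $D\{P_S-P(w)\}=tD$ and $D$ does not increase norms. ∎

**Lemma 2.** *Assume Condition 3, and write $\delta_s=m_s+r_s$ with $m_s=\mathbf E(\delta_s\mid X_s)$. Then*
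$$
\|m_s\|\le\sigma_n\ \text{ a.s.},\qquad \mathbf E\|\delta_s\|^2\le n\sigma_n,\qquad \mathbf E\|P_sr_s\|^2\le p_s\sigma_n .
$$

**Proof.** The first bound follows from $m_sm_s^T\preceq\Sigma_{\infty|s}$.

Let $q_i=\mathbf E(\delta_{s,i}^2\mid X_s)$. Since the observations are i.i.d., $q_i$ is a fixed function of the $i$th row of $X_s$, so $q_1,\ldots,q_n$ are i.i.d. By Jensen's inequality,
$$
\Big(\sum_{i=1}^nq_i\Big)^2\le\mathbf E(\|\delta_s\|^4\mid X_s)=n\operatorname{tr}\Sigma'_{\infty|s}\le n^2\sigma_n^2\quad\text{a.s.}
$$
This gives the second bound. It also shows that the event that every $q_i$ exceeds $\sigma_n$ has probability zero. That probability equals $\mathbf P(q_1>\sigma_n)^n$, so $q_i\le\sigma_n$ almost surely.

Given $X_s$, the entries of $r_s$ are independent and centered, with variances at most $q_i$. Therefore $\mathbf E(\|P_sr_s\|^2\mid X_s)\le\sum_i(P_s)_{ii}\,q_i\le p_s\sigma_n$. ∎

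**Lemma 3.** *Assume Conditions 2 and 3, and let $n\Delta\ge48\sigma_n^2$. If a random variable $T\in[0,1]$ satisfies $\mathbf E(TA)\le2p_Sv_n$, then $\mathbf ET\le\varepsilon_n$.*

**Proof.** Write $\tau=\mathbf ET$ and $g=X_S\beta_{\star,S}-X_{S-1}\beta_{\star,S-1}$. Since $P_sY=X_s\beta_{\star,s}+P_s(m_s+r_s+\boldsymbol e)$,
$$
DY=g+U+(P_Sm_S-P_{S-1}m_{S-1}),\qquad U=D\boldsymbol e+P_Sr_S-P_{S-1}r_{S-1}.
$$
Lemma 2 and $\mathbf E\|D\boldsymbol e\|^2=\sigma^2(p_S-p_{S-1})$ give
$$
\mathbf E\|U\|^2\le3p_Sv_n,\qquad \|g\|^2\le3A+3\|U\|^2+12\sigma_n^2 .
$$
Multiply the last inequality by $T$ and take expectations. Since $T\le1$ and $12\sigma_n^2\le n\Delta/4$,
$$
\mathbf E(T\|g\|^2)\le15p_Sv_n+\frac{n\Delta\tau}{4}. \tag{10}
$$
The entries of $g$ are independent copies of $f_S-f_{S-1}$, so $\|g\|^2$ has mean $n\Delta$ and variance at most $n\kappa$. The Cauchy–Schwarz inequality and $\mathbf ET^2\le\tau$ give
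$$
\mathbf E\{T(n\Delta-\|g\|^2)\}\le\sqrt{n\kappa\tau}\le\frac{n\Delta\tau}{4}+\frac\kappa\Delta . \tag{11}
$$
Adding (10) and (11) yields $n\Delta\tau/2\le15p_Sv_n+\kappa/\Delta$, that is, $\tau\le\varepsilon_n$. ∎

## Appendix B. Proofs of Theorems

Write $t_k=1-\hat w_{k,S}$, $\overline t=K^{-1}\sum_kt_k$ and $t^*=1-w_S^*$. Let $A_k$ be the variable $A$ at subject $k$.

### Proof of Theorem 1

Since $C_k(\hat W_k)\le C_k(u)$, Lemma 1 gives $t_kA_k\le2\sigma^2p_S$ (trivially so if $t_k=0$). By Lemma 3, $\mathbf Et_k\le\varepsilon_n$.

Expanding the square in (1) and using $\mathbf E\{e_{(k)}^T(P_k(w)Y_k-\boldsymbol\mu_k)\}=\sigma^2\sum_sw_sp_s$ gives the usual identity $\mathbf EC_k(w)=R_N(w)+\sigma^2$ for fixed $w$. Hence $\mathbf EC_k(w^*)\le\mathbf EC_k(u)$. Taking expectations in (9) now gives $t^*\mathbf EA_k\le2\sigma^2p_S$. By Lemma 3 with the constant $T=t^*$, we have $t^*\le\varepsilon_n$. This proves (4).

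The $t_k$ are independent and lie in $[0,1]$, so $\operatorname{Var}t_k\le\mathbf Et_k\le\varepsilon_n$ and
$$
\mathbf E\,\overline t^{\,2}=\operatorname{Var}\overline t+(\mathbf E\overline t)^2\le\varepsilon_n/K+\varepsilon_n^2 .
$$
The first $S-1$ coordinates of $\overline w$ and $w^*$ are nonnegative, with sums $\overline t$ and $t^*$. Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$,
$$
\|\overline w-w^*\|^2=\sum_{s<S}(\overline w_s-w_s^*)^2+(\overline t-t^*)^2\le2\overline t^{\,2}+2(t^*)^2 .
$$
Taking expectations proves (5).

If $\hat\sigma_k^2$ is used, only the first step changes: Lemma 1 gives $t_kA_k\le2\hat\sigma_k^2p_S$. By Lemma 2,
$$
(n-p_S)\mathbf E\hat\sigma_k^2=\mathbf E\|(I-P_{k,S})(\delta_{k,S}+e_{(k)})\|^2\le n\sigma_n+(n-p_S)\sigma^2 .
$$
Thus $\mathbf E\hat\sigma_k^2\le v_n$ when $n\ge2p_S$, and Lemma 3 applies as before. ∎

### Proof of Corollary 1

By (3), each of $1$, $\Delta^{-1}$ and $\Delta^{-2}$ is $O(\overline\lambda_S^{-2})$. Since $\sigma^2$ is bounded and $\sigma_n$ is bounded away from zero,
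$$
\varepsilon_n=O\!\left(\frac{p_S\sigma_n}{n\overline\lambda_S^2}\right). \tag{12}
$$
For the same reasons, Condition 4 gives $\sigma_n^2/(n\Delta)\to0$ and $p_S/n\to0$. Theorem 1 therefore applies for all large $n$, and (5) and (12) give (6). Both $\sigma_n$ and $\sigma_n^2$ are at most $S+\sigma_n^2$, so (7) and (8) follow. ∎

### Proof of Theorem 2

As just shown, (4) holds for all large $n$. Put $b_s=\Pi_s^T\beta_{\star,s}$ and $z_{k,s}=\Pi_s^T\hat\beta_{k,s}-b_s$. We treat both errors at once. Take $G=N^{-1}\sum_kX_{k,S}^TX_{k,S}$ for $M=M_{\rm in}$, and $G=\Sigma_S$ for $M=M_{\rm out}$. Write $|z|_G^2=z^TGz$.

The variable $f_S$ is the projection of $\mu$ on a space containing every $f_s$, so $\xi_n=\mathbf E(f_S-\mu)^2$. Minkowski's inequality gives
$$
\big|M(\hat b)^{1/2}-\xi_n^{1/2}\big|^2\le\mathbf E|\hat b-b_S|_G^2 . \tag{13}
$$

We first bound the local estimation errors. We have
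$$
\hat\beta_{k,s}-\beta_{\star,s}=(X_{k,s}^TX_{k,s})^{-1}X_{k,s}^T(\delta_{k,s}+e_{(k)}).
$$
Given $X_{k,s}$, the second-moment matrix of $\delta_{k,s}+e_{(k)}$ is $\Sigma_{\infty|s}+\sigma^2I\preceq(\sigma_n^2+\sigma^2)I$. Hence
$$
\mathbf E\|X_{k,S}z_{k,s}\|^2\le(\sigma_n^2+\sigma^2)p_s,\qquad
\mathbf E\,z_{k,s}^T\Sigma_Sz_{k,s}\le(\sigma_n^2+\sigma^2)\operatorname{tr}\{\mathbf E[(X_{k,s}^TX_{k,s})^{-1}]\Sigma_s\}. \tag{14}
$$
For $l\ne k$, independence gives $\mathbf E\|X_{l,S}z_{k,s}\|^2=n\,\mathbf E\,z_{k,s}^T\Sigma_Sz_{k,s}$. With Condition 5, it follows that $\mathbf E|z_{k,s}|_G^2=O(\rho_n)$ uniformly in $k$ and $s$, for both choices of $G$.

Now write
$$
\hat b-b_S=\sum_{k,s}a_{k,s}z_{k,s}+\sum_{s<S}\overline w_s(b_s-b_S),
$$
where $a_{k,s}$ is $\hat w_{k,s}/K$ or $\overline w_s/K$, according to the estimator. The $a_{k,s}$ lie in $[0,1/K]$ and sum to one, so convexity gives
$$
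\mathbf E\Big|\sum_{k,s}a_{k,s}z_{k,s}\Big|_G^2\le\frac1K\sum_{k,s}\mathbf E|z_{k,s}|_G^2=O(S\rho_n).
$$
For the second sum, put $h_s=|b_s-b_S|_G^2$. Then $\mathbf Eh_s=\mathbf E(f_s-f_S)^2\le\sqrt\kappa$ and $\operatorname{Var}h_s\le\kappa/N$. By convexity again,
$$
\Big|\sum_{s<S}\overline w_s(b_s-b_S)\Big|_G^2\le\sum_{s<S}\overline w_sh_s\le\sqrt\kappa\,\overline t+\sum_{s<S}\big\{\overline w_s^2+(h_s-\mathbf Eh_s)^2\big\}.
$$
By (4) and $\sum_{s<S}\overline w_s^2\le\overline t$, the right side has mean at most $(\sqrt\kappa+1)\varepsilon_n+S\kappa/N$. Thus the right side of (13) is $O(S\rho_n+\varepsilon_n)=o(\xi_n)$, which proves the claim for $M_{\rm in}$ and $M_{\rm out}$.

Finally, Minkowski's inequality, (4) and (14) give
$$
\big|R_N^*(w^*)^{1/2}-\xi_n^{1/2}\big|\le\kappa^{1/4}t^*\le\kappa^{1/4}\varepsilon_n^{1/2}
$$
and
$$
\big|R_N(w^*)^{1/2}-R_N^*(w^*)^{1/2}\big|\le\sum_sw_s^*\big(n^{-1}\mathbf E\|X_{1,S}z_{1,s}\|^2\big)^{1/2}=O(\rho_n^{1/2}).
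$$
Both bounds are $o(\xi_n^{1/2})$, which proves the claim for $R_N^*(w^*)$ and $R_N(w^*)$. ∎
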